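\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=25mm]{geometry}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\DeclareMathOperator{\supp}{supp}

\title{Bounds for the simplex method with the largest distance rule that do not grow with the number of constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many different basic feasible solutions the simplex method visits under the largest distance rule. For $m$ constraints and $n$ variables, Kitahara obtained the bound $(n-m)\lceil (m\rho/\beta)\log(m\rho)\rceil$. Here $\rho$ is the ratio of the largest to the smallest positive entry of the basic feasible solutions, and $\beta$ is the ratio of the smallest to the largest column norm. We replace $m\log(m\rho)$ by $O(\eta\log(2\rho))$, where $\eta$ is a combinatorial parameter, and we prove that $\eta\le\min\{m,2q\rho^{\rho}\}$, where $q-1$ is the largest number of basic variables that vanish simultaneously. Hence, for fixed $\rho$, a nondegenerate problem is solved in $O((n-m)/\beta)$ iterations. The same argument gives $O(n-m)$ iterations for Dantzig's rule. Examples show that the bound in terms of $\eta$ is tight up to a factor $O(\log(2\rho))$. For nondegenerate problems with few scales of column norms, we also obtain a bound free of $\beta$.
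\end{abstract}

\section{Introduction}
\subsection{Background}
The length of the path that the simplex method follows on a linear programming problem (LP) depends on how the entering variable is selected. Dantzig's rule \cite{dantzig} compares the reduced costs themselves. The steepest edge rule first divides them by the lengths of the edge directions. Pan's largest distance rule \cite{pan} divides them by the norms of the original columns, which have to be computed only once.

Extending Ye's work on Markov decision problems \cite{ye}, Kitahara and Mizuno \cite{km2013} bounded the number of different basic feasible solutions (BFSs) under Dantzig's rule. Their bounds use the ratio $\rho=\gamma/\delta$, where $\gamma$ and $\delta$ are the largest and the smallest positive entry occurring in a BFS. Kitahara \cite{kitahara} carried the analysis over to the largest distance rule and proved the bounds
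\begin{equation}\label{eq:old}
\left\lceil\frac{m\rho}{\beta}\log\Gamma\right\rceil
\quad\text{and}\quad
(n-m)\left\lceil\frac{m\rho}{\beta}\log(m\rho)\right\rceil .
\end{equation}
In these formulas $m$ and $n$ count the constraints and the variables, $\beta$ is the smallest column norm divided by the largest, and $\Gamma$ is the initial optimality gap divided by the smallest positive gap of a BFS.

Even when $\rho$ and $\beta$ are constants, the second bound has order $(n-m)m\log m$. The factor $m$ appears because the current BFS is compared with an optimal one, which may have $m$ new positive coordinates. This raises the question of when that factor is really needed.

\subsection{Main contributions}
We show that, for bounded $\rho$, the factor $m$ is due to degeneracy alone. Let $q-1$ be the largest number of zero basic variables in a BFS, so that $q=1$ for a nondegenerate LP. Our main result, Theorem~\ref{thm:main}, bounds the number of different BFSs by
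\begin{equation}\label{eq:new}
(n-m)\left(1+\frac{2\eta\rho}{\beta}\log(2\rho+1)\right),
\qquad\text{where}\quad \eta\le\min\{m,\ 2q\rho^{\rho}\}.
\end{equation}
The parameter $\eta$ is defined in Section~\ref{sec:par}, and the assumptions are those of \cite{kitahara}. For $m\ge2$, bound \eqref{eq:new} never exceeds a constant multiple of the second bound in \eqref{eq:old}. For fixed $\rho$, it improves
\[
O\!\left(\frac{(n-m)\,m\log m}{\beta}\right)
\quad\text{to}\quad
O\!\left(\frac{(n-m)\,q}{\beta}\right).
\]
In particular, the number of iterations on a nondegenerate LP with fixed $\rho$ and $\beta$ is at most linear in the dimension $n-m$, however many constraints there are. The bound also holds for Dantzig's rule with $\beta$ replaced by $1$, and to our knowledge it is new there too.

The proof compares the current BFS with a nearby BFS that has at most half its optimality gap. The existence of such a BFS rests on a property of the faces of polyhedra with bounded $\rho$ (Lemma~\ref{lem:face}).

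We obtain three further results.
\begin{itemize}
\item In the first bound of \eqref{eq:old}, $m$ can be replaced by $\min\{m,2q\Gamma^{\rho}\}$ (Theorem~\ref{thm:obj}).
\item Bound \eqref{eq:new} is tight up to a factor $O(\log(2\rho))$. The linear dependence on $n-m$, $\eta$, $\rho$ and $1/\beta$ is attained simultaneously, and the factor $q$ is necessary even for constant $\rho$ (Theorem~\ref{thm:lower}).
\item If the LP is nondegenerate and its column norms take $L$ values, the method needs $O((n-m)^L)$ iterations for fixed $L$ and $\rho$, however small $\beta$ is. The exponent $L$ is optimal (Theorems~\ref{thm:scales} and~\ref{thm:lowerscales}).
\end{itemize}

\subsection{Notations and the structure of the paper}
Logarithms are natural unless a base is shown, and $\|\cdot\|$ is the Euclidean norm. The support of $x$ is $\supp x=\{j: x_j\ne0\}$. We put
\[
D(x,y)=|\supp y\setminus\supp x|,
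\]
and note that $D(x,z)\le D(x,y)+D(y,z)$.

Section 2 fixes the setting and reviews known bounds. The upper bounds are proved in Section 3 and the lower bounds in Section 4. Section 5 lists what remains open.

\section{Preliminaries and existing research}
\subsection{Linear programming and the simplex method}
Given $A\in\mathbb R^{m\times n}$ with $m<n$ and columns $a_1,\dots,a_n$, we consider
\begin{equation}\label{eq:lp}
\min\ c^\top x\quad\text{subject to}\quad Ax=b,\ x\ge0 .
\end{equation}
Its dual maximizes $b^\top\pi$ subject to $A^\top\pi+s=c$ and $s\ge0$. We write $d=n-m$, and $P$ for the feasible region of \eqref{eq:lp}. A \emph{face} is a nonempty set of the form $\{x\in P:x_S=0\}$. The vertices of $P$ are the BFSs.

Let $B$ be a feasible basis with nonbasis $N$ and BFS $x$. The reduced costs $\bar c_N=c_N-A_N^\top(A_B^\top)^{-1}c_B$ satisfy
\begin{equation}\label{eq:dict}
c^\top y=c^\top x+\bar c_N^\top y_N\qquad(y\in P).
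\end{equation}
A \emph{pivot} brings an index $j\in N$ with $\bar c_j<0$ into the basis and removes an index attaining the minimum in the ratio test. It is \emph{nondegenerate} if the BFS changes, in which case the objective value strictly decreases. The number of different BFSs generated, not counting the initial one, is therefore the number of nondegenerate pivots.

\subsection{Pivoting rules}
The entering index $j\in N$ minimizes $\bar c_j$ under \textbf{Dantzig's rule}, $\bar c_j/\|a_j\|$ under the \textbf{largest distance rule}, and $\bar c_j/(1+\|A_B^{-1}a_j\|^2)^{1/2}$ under the \textbf{steepest edge rule}. As in \cite{kitahara}, ties among entering or leaving indices may be broken arbitrarily. Our upper bounds hold for every run, and each lower bound exhibits one run.

\subsection{Parameters}\label{sec:par}
Every positive entry of a BFS lies in $[\delta,\gamma]$. We use
\[
\rho=\frac\gamma\delta,\qquad
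\beta=\frac{\min_j\|a_j\|}{\max_j\|a_j\|},\qquad
q=1+\max\{m-|\supp x|:\ x\text{ is a BFS}\}.
\]
The \emph{exchange number} $\eta$ is the least positive integer with the following property.
\begin{quote}
If $x$ is a vertex of a face $F$ and the $j$-th coordinate vanishes somewhere on $F$, then $F$ has a vertex $y$ with $y_j=0$ and $D(x,y)\le\eta$.
\end{quote}
In the terminology of Mestre \cite{mestre}, the index sets on which a feasible point can vanish form an $\eta$-extendible system. Clearly $\eta\le m$.

For example, suppose that the LP is nondegenerate, that its variables form $m$ groups, and that the feasible bases are exactly the choices of one variable per group. Then one exchange inside the group of $j$ suffices, so $\eta=1$ for any value of $\rho$. Klee--Minty cubes and discounted Markov decision problems are of this kind.

\subsection{Assumptions}
We work in the setting of \cite{kitahara}:
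\begin{itemize}
\item[(i)] $A$ has rank $m$, and it has no zero column, so that the rule is defined;
\item[(ii)] the primal and the dual have optimal basic solutions $x^*$ and $(\pi^*,s^*)$, with value $z^*$;
\item[(iii)] the method starts from a nonoptimal BFS $x^0$.
\end{itemize}
The \emph{gap} of $x\in P$ is $g(x)=c^\top x-z^*=(s^*)^\top x$. With $\bar x$ a BFS of smallest positive gap, we have $\Gamma=g(x^0)/g(\bar x)$.

\subsection{Previous research}
The bounds of \cite{km2013} for Dantzig's rule are essentially \eqref{eq:old} with $\beta=1$. In \cite{km2011}, Kitahara and Mizuno replaced the factor $m\rho$ in front of the logarithms by $\|x^*\|_1/\delta$. On a nondegenerate LP this quantity is still at least $m$. The same paper gives a Klee--Minty cube on which Dantzig's rule takes exactly $\rho$ iterations.

For the steepest edge rule on nondegenerate LPs, Tano, Miyashiro and Kitahara \cite{tano} proved the bound $(n-m)\lceil m^{3/2}\rho^2\log(m\rho)\rceil$. Kukharenko and Sanit\`a \cite{ks} combined an estimate of the Kitahara--Mizuno type with a special rule that limits the number of consecutive degenerate pivots. For constant $\rho$ and $n=2m$, all of these upper bounds that are independent of the objective function are at least quadratic in $n$.

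\section{Analysis of the largest distance rule}
\subsection{Technical results}
Our first lemma says that, if the positive values of an affine function at the vertices are comparable, then a zero of the function can be reached by making few coordinates positive.

\begin{lemma}\label{lem:face}
Let $F$ be a face, let $\phi$ be an affine function with minimum $0$ on $F$, and let $\epsilon>0$. Suppose that every vertex $v$ of $F$ has $\phi(v)=0$ or $\phi(v)\ge\epsilon$. Then for every vertex $x$ of $F$ with $\phi(x)>0$ there is a vertex $y$ of $F$ with
\[
\phi(y)=0\qquad\text{and}\qquad D(x,y)\le 2q\left(\frac{\phi(x)}{\epsilon}\right)^{\rho}.
\]
\end{lemma}

\begin{proof}
Among the vertices of $F$ with $\phi=0$, choose $y$ to minimize $D(x,y)$. Put $R=\supp y\setminus\supp x$. This set is nonempty because $x$ and $y$ are different vertices. Consider the face
\[
G=\{v\in P:\ \supp v\subseteq\supp x\cup R\}\subseteq F .
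\]
By the choice of $y$, every vertex of $G$ with $\phi=0$ is positive on all of $R$. For $U\subseteq R$ define
\[
\psi(U)=\min\{\phi(v):\ v\in G,\ v_U=0\}.
\]
The minimum is taken over a face containing $x$, and it is attained at a vertex. Hence
\begin{equation}\label{eq:psi}
\epsilon\le\psi(U)\le\phi(x)\qquad(\emptyset\ne U\subseteq R).
\end{equation}

Fix a nonempty $U\subseteq R$ and a vertex $v$ attaining $\psi(U)$. Let $v^1,v^2,\dots$ be the neighbors of $v$ in $G$, and put $k_i=|U\cap\supp v^i|$. The segment $[v,v^i]$ is a one-dimensional face, so $|\supp v\cup\supp v^i|\le m+1$. Consequently
\[
k_i\le D(v,v^i)\le m+1-|\supp v|\le q .
\]
The edges of $G$ at $v$ generate the cone of feasible directions of $G$ at $v$. Thus
\[
y-v=\sum_i\lambda_i(v^i-v)+r,\qquad\lambda_i\ge0,
\]
where $r$, which collects the unbounded edges, is a recession direction of $G$. In particular $r\ge0$, and $\phi$ does not decrease along $r$. Summing the coordinates in $U$, and then evaluating $\phi$, we get
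\[
\sum_i\lambda_ik_i\le\rho|U|
\qquad\text{and}\qquad
\sum_i\lambda_i\bigl(\phi(v)-\phi(v^i)\bigr)\ge\phi(v)>0 .
\]
If $k_i=0$, then $\phi(v^i)\ge\phi(v)$ by the choice of $v$. So some $i$ with $k_i\ge1$ satisfies
\[
\phi(v)-\phi(v^i)\ge\frac{k_i}{\rho|U|}\,\phi(v).
\]
Put $U'=U\setminus\supp v^i$, so that $|U'|=|U|-k_i$ and $\psi(U')\le\phi(v^i)$. Since $1-a/\rho\le\exp(-a/\rho)\le(1+a)^{-1/\rho}$ for $a\ge0$,
\begin{equation}\label{eq:step}
\frac{\psi(U')}{\psi(U)}
\le\left(\frac{|U|}{|U|+k_i}\right)^{1/\rho}
\le\left(\frac{|U'|+q}{|U|+q}\right)^{1/\rho}.
\end{equation}
In the last step we added $q-k_i\ge0$ to the numerator and the denominator.

Start with $U=R$, and replace $U$ by $U'$ as long as $|U|>q$. Each step removes between $1$ and $q$ elements, so we stop with $1\le|U|\le q$. The inequalities \eqref{eq:step} telescope, and \eqref{eq:psi} gives
\[
\epsilon\le\psi(U)\le\left(\frac{2q}{|R|+q}\right)^{1/\rho}\phi(x).
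\]
As $|R|=D(x,y)$, the lemma follows.
\end{proof}

\begin{corollary}\label{cor:eta}
We have $\eta\le\min\{m,2q\rho^\rho\}$.
\end{corollary}

\begin{proof}
Let $F$, $x$ and $j$ be as in the definition of $\eta$. If $x_j=0$, take $y=x$. Otherwise apply Lemma~\ref{lem:face} with $\phi(v)=v_j$ and $\epsilon=\delta$, and use $x_j\le\gamma$.
\end{proof}

At a given basis put $\Delta=\max_{j\in N}(-\bar c_j)$. For $0<\alpha\le1$, call a pivot \emph{$\alpha$-greedy} if it is nondegenerate and its entering index $j$ has $-\bar c_j\ge\alpha\Delta$. If the largest distance rule selects $j$, and $j'$ attains $\Delta$, then
\begin{equation}\label{eq:greedy}
-\bar c_j\ge\frac{\|a_j\|}{\|a_{j'}\|}\,\Delta .
\end{equation}
So the nondegenerate pivots of this rule are $\beta$-greedy, which is the observation behind \eqref{eq:old}. The next lemma is the basic estimate of \cite{km2013,kitahara}, with an arbitrary better BFS in place of $x^*$.

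\begin{lemma}\label{lem:progress}
Let an $\alpha$-greedy pivot lead from $x$ to $x^+$, and let $y$ be a BFS with $g(y)<g(x)$. Then
\[
g(x)-g(x^+)\ge\frac{\alpha}{\rho\,D(x,y)}\bigl(g(x)-g(y)\bigr).
\]
\end{lemma}

\begin{proof}
At most $D(x,y)$ entries of $y_N$ are positive, so \eqref{eq:dict} gives $g(x)-g(y)\le\Delta\gamma D(x,y)$. The entering variable rises to at least $\delta$, so $g(x)-g(x^+)\ge\alpha\Delta\delta$.
\end{proof}

\subsection{A bound using the objective function}
Applying Lemma~\ref{lem:face} to the gap itself sharpens the first bound in \eqref{eq:old}.

\begin{theorem}\label{thm:obj}
The number of different BFSs generated under the largest distance rule is at most
\[
1+\frac{\rho}{\beta}\,\min\{m,\ 2q\Gamma^\rho\}\,\log\Gamma .
\]
\end{theorem}

\begin{proof}
Put $\mu=\min\{m,2q\Gamma^\rho\}$. Every nonoptimal iterate $x$ has $g(x)\le g(x^0)$. By Lemma~\ref{lem:face} with $F=P$, $\phi=g$ and $\epsilon=g(\bar x)$, there is an optimal BFS $y$ with $D(x,y)\le\mu$. By Lemma~\ref{lem:progress}, each nondegenerate pivot multiplies the gap by at most $\exp(-\beta/(\rho\mu))$. If there are $T$ such pivots, the last one starts from a gap of at least $g(\bar x)$. Hence $(T-1)\beta/(\rho\mu)\le\log\Gamma$.
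\end{proof}

\subsection{A bound independent of the objective function}
At some values of the gap, halving it may require many new positive coordinates. The following lemma limits how often this can happen.

\begin{lemma}\label{lem:intervals}
There is a list of $p\le d$ intervals $I_i=[\tau_i,(2\rho+1)\tau_i)$, with $\tau_i>0$, that has the following property. Let $x$ be a nonoptimal BFS, and let $\nu(x)$ be the number of indices $i$ with $g(x)\in I_i$. Then $\nu(x)\ge1$, and some BFS $y$ satisfies
\[
g(y)\le\tfrac12\,g(x)\qquad\text{and}\qquad D(x,y)\le\eta\,\nu(x).
\]
\end{lemma}

\begin{proof}
The basic dual solution $s^*$ has $p\le d$ positive entries. Renumber the variables so that these are $s^*_1\le\dots\le s^*_p$. Define
\[
\sigma_0=0,\qquad \sigma_i=s_1^*+\dots+s_i^*,\qquad
I_i=\left[\frac{2\gamma\sigma_i}{2\rho+1},\ 2\gamma\sigma_i\right).
\]
Write $g=g(x)$. Let $a\in\{0,\dots,p\}$ be the largest index with $\gamma\sigma_a\le g/2$, and put
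\[
H=\{a+1,\dots,p\},\qquad k=|H\cap\supp x|.
\]
A BFS that vanishes on $H$ has gap at most $\gamma\sigma_a\le g/2$. In particular $k\ge1$.

We construct such a BFS by removing the elements of $H$ from the support one at a time, starting from $x$. Suppose that the current vertex $x'$ has $x'_j>0$ for some $j\in H$. Let $F$ be the face on which the coordinates in $H\setminus\supp x'$ vanish. By complementary slackness $x^*_H=0$, so $x^*\in F$ and $x^*_j=0$. The definition of $\eta$ gives a vertex $x''$ of $F$ with $x''_j=0$ and $D(x',x'')\le\eta$. After at most $k$ steps we reach a BFS $y$ with $y_H=0$ and $D(x,y)\le\eta k$.

It remains to show $k\le\nu(x)$. The vector $x$ has $k$ entries of size at least $\delta$ in $H$, and the $s_i^*$ are in increasing order. Hence $g\ge\delta(\sigma_{a+k}-\sigma_a)$. For $a<i\le a+k$ this gives
\[
\frac{g}{2\gamma}<\sigma_i\le\frac g\delta+\frac g{2\gamma}=\frac{(2\rho+1)g}{2\gamma},
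\]
that is, $g\in I_i$.
\end{proof}

\begin{lemma}\label{lem:count}
In any sequence of consecutive pivots, the number of $\alpha$-greedy pivots is at most
\[
\Phi(\alpha)=d\left(1+\frac{2\eta\rho}{\alpha}\log(2\rho+1)\right).
\]
\end{lemma}

\begin{proof}
By Lemmas~\ref{lem:progress} and~\ref{lem:intervals}, an $\alpha$-greedy pivot from $x$ to $x^+$ satisfies
\begin{equation}\label{eq:rate}
g(x^+)\le g(x)\exp\left(-\frac{\alpha}{2\eta\rho\,\nu(x)}\right).
\end{equation}
Let this pivot pay $1/\nu(x)$ to each index $i$ with $g(x)\in I_i$. Every $\alpha$-greedy pivot then pays $1$ in total.

Fix $i$, and let $x^{(1)},\dots,x^{(t)}$ be, in order, the starting points of the pivots that pay to $i$. No pivot increases the gap, and both $g(x^{(1)})$ and $g(x^{(t)})$ lie in $I_i$. So \eqref{eq:rate} yields
\[
\frac{\alpha}{2\eta\rho}\sum_{l=1}^{t-1}\frac1{\nu(x^{(l)})}
\le\log\frac{g(x^{(1)})}{g(x^{(t)})}\le\log(2\rho+1).
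\]
The last payment is at most $1$. Thus each of the at most $d$ indices receives at most $\Phi(\alpha)/d$.
\end{proof}

\begin{theorem}\label{thm:main}
The number of different BFSs generated under the largest distance rule is at most
\[
(n-m)\left(1+\frac{2\eta\rho}{\beta}\log(2\rho+1)\right)
\le
(n-m)\left(1+\frac{2\rho}{\beta}\min\{m,\ 2q\rho^\rho\}\log(2\rho+1)\right).
\]
For Dantzig's rule the same holds with $\beta$ replaced by $1$.
\end{theorem}

\begin{proof}
The nondegenerate pivots of the two rules are $\beta$-greedy and $1$-greedy, respectively. Apply Lemma~\ref{lem:count} and Corollary~\ref{cor:eta}.
\end{proof}

\begin{corollary}
On a nondegenerate LP, the largest distance rule reaches an optimal solution within
\[
(n-m)\left(1+\frac{4\rho^{\rho+1}}{\beta}\log(2\rho+1)\right)
\]
iterations.
\end{corollary}

We add two remarks. First, \eqref{eq:dict} with $y=x^*$ gives $g(x)\le\Delta\min\{d\gamma,\|x^*\|_1\}$. Since $\nu(x)\ge1$, the product $\eta\rho$ in \eqref{eq:rate}, and hence in Theorem~\ref{thm:main}, may be replaced by $\min\{\eta\rho,\,d\rho,\,\|x^*\|_1/\delta\}$. The refinement of \cite{km2011} is therefore retained.

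Second, on a nondegenerate LP the entries of $A_B^{-1}a_j$ are at most $\rho$ in absolute value whenever $\bar c_j<0$. Indeed, along that edge $x_j$ grows by at least $\delta$, and no coordinate changes by more than $\gamma$. Steepest edge pivots are thus $(1+m\rho^2)^{-1/2}$-greedy (compare \cite{tano}). For fixed $\rho$, Lemma~\ref{lem:count} lowers the bound of \cite{tano} from $O(d\,m^{3/2}\log m)$ to $O(d\sqrt m)$.

\subsection{A bound independent of $\beta$}
A few very long columns make $\beta$ tiny. On a nondegenerate LP, the size of such a jump in the norms does not matter.

\begin{theorem}\label{thm:scales}
Let the LP be nondegenerate. Partition the columns into classes $C_1,\dots,C_L$ so that no column in $C_{i+1}$ is longer than a column in $C_i$. Let $\beta_i$ be the ratio of the smallest to the largest norm within $C_i$. Then the largest distance rule takes at most
\[
4^{L-1}\prod_{i=1}^L\Phi(\beta_i)
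\]
iterations. This is $O((n-m)^L)$ when $L$, $\rho$ and all $1/\beta_i$ are bounded.
\end{theorem}

\begin{proof}
Let $E_i$ be the number of pivots whose entering index lies in $W_i=C_1\cup\dots\cup C_i$. By \eqref{eq:greedy}, a pivot with entering index in $C_1$ is $\beta_1$-greedy. So $E_1\le\Phi(\beta_1)$.

Let $i\ge2$, and follow the set $S=N\cap W_{i-1}$ along the run. It loses an element $E_{i-1}$ times. Since $|S|\le d$, it gains an element at most $E_{i-1}+d$ times. The sequence of bases therefore splits into at most $1+d+2E_{i-1}$ stretches on which $S$ is constant.

Consider the pivots made from the bases of one stretch, omitting the last if its entering index is in $S$. They are consecutive pivots of the LP obtained by deleting the columns in $S$. The feasible region of that LP is a face of $P$, so it has an optimal solution, and its parameters $d$, $\rho$ and $\eta$ are no larger than the original ones. During the stretch, all its nonbasic columns belong to $C_i\cup\dots\cup C_L$. By \eqref{eq:greedy}, each pivot with entering index in $C_i$ is $\beta_i$-greedy for the smaller LP. Lemma~\ref{lem:count} gives
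\[
E_i\le E_{i-1}+(1+d+2E_{i-1})\,\Phi(\beta_i).
\]
Since $\Phi(\alpha)\ge d+1$, induction yields $E_i\le4^{i-1}\Phi(\beta_1)\cdots\Phi(\beta_i)$.
\end{proof}

\section{Lower bounds}
\subsection{Technical results}
Given weights $w_j>0$, call $-\bar c_j/w_j$ the \emph{score} of a nonbasic variable. We first show that the largest distance rule can imitate any choice of weights.

\begin{lemma}\label{lem:weights}
Let an LP with a bounded feasible region and weights $w_j$ be given. There is an LP with $2n$ variables, the same $d$, $q$ and $\eta$, and ratio $\gamma/\delta$ at most $2\rho$, whose set of column norms is a multiple of $\{w_1,\dots,w_n\}$. Every run on the first LP that always enters a variable of largest score is a run of the largest distance rule on the second.
\end{lemma}

\begin{proof}
Choose $M$ with $Mw_j\ge\|a_j\|$ for all $j$. For each $j$, add a variable $\xi_j\ge0$ of cost zero and the constraint
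\[
\sqrt{M^2w_j^2-\|a_j\|^2}\;x_j+Mw_j\,\xi_j=2\gamma Mw_j .
\]
The columns of $x_j$ and $\xi_j$ now both have norm $Mw_j$. On $P$ we have $0\le x_j\le\gamma$, so $\gamma\le\xi_j\le2\gamma$. Hence the new variables are always positive and basic. Faces, reduced costs and ratio tests are unaffected.
\end{proof}

The next polytope is a deformed product in the sense of Amenta and Ziegler \cite{az}. When all $k_i=2$ and all $\ell_i=1$, it is the cube of \cite{km2011}.

Take integers $k_1,\dots,k_L\ge1$ and reals $\ell_1,\dots,\ell_L>0$. Level $i$ consists of nonnegative variables $p_{is},p'_{is}$ for $1\le s<k_i$. Define numbers $R_i$ and linear functions $h_i$ by $R_0=0$, $h_0=0$ and
\[
R_i=k_iR_{i-1}+(k_i-1)\ell_i,\qquad h_i=h_{i-1}+\ell_i\sum_sp_{is}.
\]
The constraints are
\begin{equation}\label{eq:cube}
\ell_i(p_{is}+p'_{is})=
\begin{cases}
\ell_i+2(R_{i-1}-h_{i-1}) & (s\text{ odd}),\\
\ell_i+2h_{i-1} & (s\text{ even}).
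\end{cases}
\end{equation}

\begin{lemma}\label{lem:cube}
\textup{(a)} Every feasible point of \eqref{eq:cube} has $0\le h_i\le R_i$. The feasible bases are the choices of one variable from each pair, and a basic variable of level $i$ has its value in $[1,\,1+2R_{i-1}/\ell_i]$.

\textup{(b)} There is a path of $k_1\cdots k_L$ bases along which $h_L$ increases strictly from $0$ to $R_L$. In each of their dictionaries, a nonbasic variable of level $i$ has coefficient $\pm\ell_i$ in $h_L$. All signs are positive at the first basis and negative at the last.
\end{lemma}

\begin{proof}
We use induction on the level. For $0\le a<k_i$, eliminating $p_{i1},\dots,p_{ia}$ by \eqref{eq:cube} gives
\begin{equation}\label{eq:h}
h_i=a(\ell_i+R_{i-1})-\ell_i\sum_{s\le a}p'_{is}+\ell_i\sum_{s>a}p_{is}+
\begin{cases}
h_{i-1}&(a\text{ even}),\\
R_{i-1}-h_{i-1}&(a\text{ odd}).
\end{cases}
\end{equation}
The case $a=k_i-1$ shows $h_i\le R_i$. The right-hand side of \eqref{eq:cube} lies in $[\ell_i,\ell_i+2R_{i-1}]$, so each pair contains a positive variable. A BFS therefore has exactly one positive variable per pair. Conversely, each such choice gives a triangular system with a positive solution. This proves (a).

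For $a=0,\dots,k_i-1$ in turn, let the basic variables of level $i$ be $p_{is}$ for $s\le a$ and $p'_{is}$ for $s>a$. Traverse the path of the lower levels forward if $a$ is even and backward if $a$ is odd. By \eqref{eq:h}, $h_i$ increases along each traversal, and it increases by $\ell_i$ in the exchange leading from $a$ to $a+1$. The same formula gives the coefficients. The signs at the ends follow because these bases are nondegenerate and respectively minimize and maximize $h_L$.
\end{proof}

\subsection{Tightness of the bounds}
We begin with the exponent in Theorem~\ref{thm:scales}.

\begin{theorem}\label{thm:lowerscales}
For all integers $L\ge1$ and $k\ge2$ there is a nondegenerate LP with $n-m=L(k-1)$, $\rho\le4$ and $L$ different column norms, on which a run of the largest distance rule takes $k^L-1$ iterations.
\end{theorem}

\begin{proof}
Take $k_i=k$ and $\ell_i=1+2R_{i-1}$, give level $i$ the weight $\ell_i$, and minimize $-h_L$. Basic values lie in $[1,2]$. All scores on the path of Lemma~\ref{lem:cube} are $\pm1$, so each of its steps enters a variable of largest score. Apply Lemma~\ref{lem:weights}.
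\end{proof}

We now turn to Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:lower}
Let $r\ge2$ and $K\ge1$ be powers of two, let $J\ge K$, $k\ge2$ and $t\ge0$ be integers, and put $\omega=k^t$. There is an LP with
\[
n=O(J+kt+\log r),\quad \eta\le K+1,\quad q\le2K+2,\quad \rho\le32r+16t,\quad 1/\beta\le2\omega,
\]
on which a run of the largest distance rule generates at least $JKr\omega$ different BFSs. For $K=1$ the LP is nondegenerate.
\end{theorem}

Whenever $t\le r$ and $kt+\log r\le J$, the number of BFSs is
\[
\Omega\bigl((n-m)\max\{\eta,q\}\,\rho/\beta\bigr).
\]
This matches the first bound of Theorem~\ref{thm:main} up to a factor $O(\log(2\rho))$. The choice $r=2$, $t=1$ shows that for $\rho\le80$ the order $(n-m)q/\beta$ is exact, with $q$ and $1/\beta$ ranging independently up to the order of $n-m$. The choice $K=J$ gives $\Omega(n^2\rho/\beta)$, so the factor $m$ in \eqref{eq:old} cannot be dropped for highly degenerate LPs.

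\begin{proof}
We build a weighted LP whose run has $J$ stages. Each stage traverses the whole path of Lemma~\ref{lem:cube}.

\medskip\noindent\emph{The cube.}
Take $\log_2r$ levels with $k_i=2$, then $t$ levels with $k_i=k$, and a last level $L$ with $k_L=K$. Put $V_0=1$, $V_i=k_1\cdots k_i$ and $\ell_i=\max\{1,V_{i-1}/r\}$. Then $V_L=Kr\omega$ and $1\le\ell_i\le\omega$. The recursion for $R_i$ gives $R_i\ge V_i-1$ and
\[
\frac{R_i}{V_i}\le\sum_{l\le i}\frac{\ell_l}{V_{l-1}}\le2+\frac tr .
\]
Since $V_{i-1}\le r\ell_i$, the basic values of the cube lie in $[1,1+4r+2t]$. Set
\[
h=\frac{4h_L}{K\omega},\qquad R=\frac{4R_L}{K\omega}\in[2r,\ 8r+4t],
\]
and give level $i$ the weight $\ell_i/\omega$. On the path, the coefficient of a nonbasic variable in $h$ is $\pm4/K$ times its weight.

\medskip\noindent\emph{Reversing the direction.}
Let $\varepsilon=1/(4J)$. Add variables $f_1,\dots,f_{J+2}\ge0$, where $f_i$ has cost $\varepsilon^i$ and weight $w_i=1+i/(J+2)$, subject to
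\begin{equation}\label{eq:f}
\sum_{i\text{ odd}}f_i=2R-h,\qquad\sum_{i\text{ even}}f_i=R+h .
\end{equation}
The cube variables have cost zero. Stage $j\in\{1,\dots,J\}$ begins with $f_j$ and $f_{j+1}$ basic. The cube is then at the first basis of its path if $j$ is odd, and at the last if $j$ is even. Write $e=\varepsilon^j$, and let $\equiv$ denote congruence modulo $2$. Up to a constant, the cost of the $f_i$ equals
\[
(-1)^j(1-\varepsilon)e\,h+\sum_{i\equiv j}(\varepsilon^i-e)f_i+\sum_{i\not\equiv j}(\varepsilon^i-\varepsilon e)f_i .
\]
This has three consequences.
\begin{itemize}
\item[(A)] The scores of the cube variables on the path have a common absolute value in $[3e/K,4e/K]$. Each step toward the opposite end enters a variable of positive score. At that end all these scores are negative.
\item[(B)] For $i\not\equiv j$, the score of $f_i$ is at most $\varepsilon e\le e/(4K)$.
\item[(C)] Among the $f_i$ with $i\equiv j$, the largest score belongs to $f_{j+2}$ and lies in $(e/4,e]$.
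\end{itemize}
For (C), the score of $f_{j+2}$ is $(1-\varepsilon^2)e/w_{j+2}$. This is at least $e/w_i$ for $i\ge j+4$, because $\varepsilon^2\le1/(J+2)$. The scores for $i<j$ are negative.

If $K=1$, the construction is complete. By (A)--(C), the run traverses the path and then exchanges $f_j$ for $f_{j+2}$, which starts the next stage.

\medskip\noindent\emph{Adding degeneracy.}
Let $K\ge2$. Now $f_{j+2}$ could enter too early. We prevent this by spreading its reduced cost over $K$ other variables.

Choose disjoint sets $X_0,X_1$ of size $O(J)$ and subsets $Z_i\subseteq X_{i\bmod2}$, for $1\le i\le J+2$, with
\[
|Z_i|=K,\qquad |Z_i\cap Z_{i'}|\le K/2\quad(i\ne i').
\]
Such sets exist. A vector space over $\mathbb F_2$ with $2K$ points has $2K-1$ hyperplanes through the origin, any two of which share $K/2$ points, and we take enough disjoint copies of it.

For each $j\le J$, with $e=\varepsilon^j$, define linear forms $\Lambda_s$ in new variables $u_l$, and numbers $\theta_s$, as follows:
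\[
\begin{array}{c|ccc}
s&3j-2&3j-1&3j\\\hline
\lambda_s&-2e&4e&2Ke\\
\theta_s&2e&2e/K&e/(2K)
\end{array}
\qquad\qquad \Lambda_s=\lambda_s\sum_{l\in Z_j}u_l .
\]
Put $\Lambda_{3J+1}=0$. The sequence $\theta_s$ is nonincreasing. Add nonnegative variables $z_l,u_l,u_*,v_s,v'_s$ of weight $1$, subject to
\begin{align}
z_l+2Ku_l&=\sum_{i:\ l\in X_{i\bmod2}\setminus Z_i}f_i&&(l\in X_0\cup X_1),\label{eq:z}\\
u_*+\sum_lu_l&=0,\label{eq:u}\\
v_s+v'_s&=1+(\Lambda_s-\Lambda_{s+1})/\theta_s&&(1\le s\le3J).\label{eq:v}
\end{align}
The variable $v'_s$ has cost $\theta_s$, and the other new variables have cost zero.

We say that the run is in \emph{phase} $s$ when $v_1,\dots,v_{s-1}$ and $v'_s,\dots,v'_{3J}$ are basic. By \eqref{eq:v}, the new part of the objective is then a constant plus
\[
\Lambda_s+\sum_{i<s}\theta_iv'_i-\sum_{i\ge s}\theta_iv_i .
\]
So the largest score among the $v_i$ and $v_i'$ is $\theta_s$, attained by $v_s$. Entering $v_s$ removes $v_s'$ and starts phase $s+1$.

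Stage $j$ consists of phases $3j-2$, $3j-1$ and $3j$. Until $f_j$ leaves, the remaining basic variables are a basis on the path of the cube, the variables $f_j,f_{j+1},u_*$, the $u_l$ with $l\in Y$, and the $z_l$ with $l\notin Y$. Here $Y\subseteq Z_j$, and the stage begins with $Y=\emptyset$. For $l\in Z_j$, the right-hand side of \eqref{eq:z} contains only nonbasic variables. Hence every such choice is a feasible triangular basis with $u=0$. Substituting \eqref{eq:z} into $\Lambda_s$ leaves (A) and (B) unchanged and gives the reduced costs
\begin{equation}\label{eq:rc}
\begin{aligned}
\bar c(u_l)&=\lambda_s\quad(l\in Z_j\setminus Y),\qquad\bar c(u_l)=0\quad(l\notin Z_j),\\
\bar c(z_l)&=-\frac{\lambda_s}{2K}\quad(l\in Y),\\
\bar c(f_i)&=\varepsilon^i-e+\frac{\lambda_s}{2K}\,|Y\setminus Z_i|\quad(i\equiv j,\ i\ne j).
\end{aligned}
\end{equation}
For $l\in Z_j$, exchanging $z_l$ and $u_l$ in either direction respects the ratio test, since the leaving variable is zero and decreases with the entering one. Using (A), (B) and \eqref{eq:rc}, we check that each of the following pivots enters a variable of largest score.

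\smallskip
\emph{Phase $3j-2$.} Each $u_l$ with $l\in Z_j\setminus Y$ has score $2e$. No score is larger, because $\bar c(f_i)\ge-2e$ and $4e/K\le2e$. We exchange $z_l$ for $u_l$ until $Y=Z_j$. Then we enter $v_{3j-2}$, whose score is also $2e$.

\smallskip
\emph{Phase $3j-1$.} Since $|Z_j\setminus Z_i|\ge K/2$, all nonbasic $f_i$ with $i\equiv j$ have positive reduced cost. Every score outside the cube is at most $2e/K$. By (A), the run traverses the whole path. Then we enter $v_{3j-1}$, whose score is $2e/K$.

\smallskip
\emph{Phase $3j$.} Each $z_l$ with $l\in Y$ has score $e$, and no score is larger. We exchange $u_l$ for $z_l$ until $Y=\emptyset$. Now (C) holds again and $\theta_{3j}\le e/4$, so we exchange $f_j$ for $f_{j+2}$. After this pivot, the scores of the cube variables and of the $f_i$ are at most $2\varepsilon e\le\theta_{3j}$, and those of the $u_l$ are nonpositive. We enter $v_{3j}$, which completes the stage.

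\medskip\noindent\emph{The parameters.}
For every $K$, each stage contains $V_L-1$ nondegenerate pivots in the cube and one that enters $f_{j+2}$. This gives at least $JKr\omega$ BFSs.

Constraint \eqref{eq:u}, when present, forces $u=0$, and then $z$ is a linear function of $f$. The feasible region is therefore bounded. As in Lemma~\ref{lem:cube}, its vertices correspond to the choices of one positive variable on the left-hand side of each row of \eqref{eq:cube}, \eqref{eq:f} and \eqref{eq:v}. All positive entries of vertices lie in $[1,16r+8t]$. For $K=1$ the LP is nondegenerate. For $K\ge2$, exactly $2K$ of the $z_l$ vanish at each vertex, so the support has $m-2K-1$ elements and $q=2K+2$.

Whether a given variable vanishes at a vertex depends on the choice in at most one row. Let $x$ and $y$ be vertices of a face $F$, and let some variable be positive at $x$ and zero at $y$. Change the choice of $x$ in the corresponding row to that of $y$. The variable vanishes at the resulting vertex. This vertex lies in $F$, because its support is contained in $\supp x\cup\supp y$, and it has at most $K+1$ new positive coordinates. Hence $\eta\le K+1$.

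Finally, there are $O(J+kt+\log r)$ variables, and all weights lie in $[1/\omega,2]$. Lemma~\ref{lem:weights} completes the proof.
\end{proof}

\section{Conclusion}
We have replaced the number of constraints in the bound for the largest distance rule by the exchange number, and we have bounded the exchange number in terms of $q$ and $\gamma/\delta$ only. For bounded $\gamma/\delta$ this gives $O((n-m)q/\beta)$ different BFSs, and examples attain this order.

Two questions about large $\rho$ remain open. One is whether the factor $\log(2\rho+1)$ in Theorem~\ref{thm:main} is necessary. The other is the true growth of $\eta$ with $\rho$, since our estimate $2q\rho^\rho$ is smaller than $m$ only when $\rho\log\rho<\log(m/(2q))$.

\begin{thebibliography}{99}
\bibitem{kitahara} T. Kitahara, ``Bounds for the number of basic feasible solutions generated by the simplex method with the largest distance rule,'' arXiv:2507.04672, 2025.
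\end{thebibliography}

\end{document}
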